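# From Certified to Accurate: The Price of Wasserstein Fairness Audits and Its Optimal Randomization

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier is $\varepsilon$-Wasserstein distributionally fair ($\varepsilon$-WDF) if its group disparity stays below $\varepsilon$ throughout a $q$-Wasserstein ball of radius $\delta$. We ask how accurate such a classifier can be. For smooth populations we answer this as $\delta\to0$, over all measurable classifiers and with sharp constants. Vanishing loss of accuracy is possible exactly when $\varepsilon/\delta\to\infty$, and it requires about $(q+1)\mathrm{Per}^q\delta^q/\varepsilon^{q+1}$ distinct acceptance probabilities, where $\mathrm{Per}$ is a weighted area of the fair decision boundary. Deterministic classifiers therefore collapse to constants at tolerances where randomized ones lose nothing. For one fairness constraint, the optimal loss is asymptotic to $\min_{r\le\varepsilon}\{\lambda r+K(\delta/r)^{2q}\}$ with explicit $\lambda$ and $K$. At fixed tolerance this is of order $\delta^{2q/(2q+1)}$, against $\delta^{q/(q+1)}$ without randomization. The optimal rule adds $\mathrm{Beta}(q,q)$ noise to the fair Bayes threshold, and every asymptotically optimal rule has this profile.

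## 1 Introduction

Fairness measured on one distribution may fail on a nearby one. Ehyaei, Farnadi and Samadi (2025) therefore audit the worst disparity over a Wasserstein ball. They express the audit through an upward regularizer $\mathcal S$ and a downward regularizer $\mathcal I$: a classifier with nominal disparity $\mathcal F$ passes if and only if
$$\mathcal F+\mathcal S\le\varepsilon\qquad\text{and}\qquad-\mathcal F+\mathcal I\le\varepsilon.\tag{1}$$
They also address feasibility and consistency of learning under this constraint. Neither property says how much accuracy the certificate costs, or what the best certified classifier looks like.

Our starting point is the sum of the two inequalities,
$$\mathcal S+\mathcal I\le2\varepsilon.\tag{2}$$
The disparity has cancelled. The certificate thus contains a smoothness requirement, which binds even when the groups are treated identically. A classifier can meet it by shrinking its decision boundary, or by spreading the decision over several acceptance probabilities.

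In this work we quantify this trade-off. Our contributions are:

- **Collapse.** A non-asymptotic inequality forces certified classifiers to be nearly constant when the tolerance is too small (Thm. 1).
- **Number of levels.** We find the sharp number of acceptance probabilities needed for vanishing loss, and the exact loss when there are few of them (Thm. 2).
- **Optimal randomization.** We find the exact leading-order loss over all classifiers and prove that the optimal profile is unique (Thm. 3, Cor. 1).
- **Robust Bayes risk.** As a special case, we obtain the leading term of the $q$-Wasserstein robust Bayes risk (Cor. 2).

Proofs are in the appendix.

### 1.1 Related Work

Wasserstein-robust fairness constraints were studied for linear models by Taskesen et al. (2020) and Wang et al. (2021). For a *fixed deterministic* classifier, the worst-case error is governed by distances to the boundary (Ho-Nguyen & Wright, 2023) and grows like $\delta^{q/(q+1)}$ (Yang & Gao, 2022; see also Yam & Lau, 2026). Our constant $\tau_c$ below is the leading constant in Theorem 6 of Ehyaei et al. (2025). For a *smooth* loss, the regularizer is $\delta$ times a gradient norm (Bartl et al., 2021; Gao et al., 2024). Neither expansion covers the optimal classifier, whose smoothness degenerates as $\delta\to0$. Xie et al. (2021) compute optimal randomized Wasserstein-robust tests from samples. Nonparametric small-radius limits are known for $q=\infty$, where the regularizer is a nonlocal perimeter (Bungert et al., 2023; Bungert & Stinson, 2024; Morris et al., 2026). To our knowledge, the sharp optimal value for finite $q$ was not known, with or without fairness constraints.

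Randomization helps fair learning under malicious noise (Blum et al., 2024; Agarwal et al., 2025), and continuous acceptance curves have been proposed for individual fairness (Dwork et al., 2012; Small et al., 2024). Here the curve is derived from a group constraint. We use the threshold form of fair Bayes rules (Menon & Williamson, 2018) and borrow the strategy of sharp-interface limits (Modica, 1987) and two-scale convergence (Allaire, 1992). The one-dimensional extremal problem we reach is a form of those of Epanechnikov (1969) and Lutwak et al. (2005).

## 2 Background and Foundations

**Data Model.** Let $(X,A,Y)\sim\mathbb P$, with $A$ finite-valued and $Y\in\{0,1\}$. The features lie in a compact convex set $\mathcal X\subset\mathbb R^d$ with nonempty interior. A *cell* $j$ is a value of $(A,Y)$, and $\rho_j$ is the sub-probability density of $X$ on that cell. Fix a norm $\|\cdot\|$ with dual $\|\cdot\|_*$, an order $q\in[1,\infty)$, and $p=q/(q-1)$. As in Ehyaei et al. (2025), shifts preserve $(A,Y)$. The ball $\mathcal B_\delta(\mathbb P)$ consists of the laws of $(X',A,Y)$ with $X'\in\mathcal X$ and $\mathbb E\|X'-X\|^q\le\delta^q$.

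A *classifier* is a Borel map $h:\mathcal X\to[0,1]$. It accepts an individual with probability $h(x)$, using a coin drawn after the shift. All disparities and risks below are those of the actual binary decisions.

**Fairness Notions.** For $k=1,\dots,m$, let $S_0^k,S_1^k$ be disjoint nonempty sets of cells, and put
$$c^k_j=\frac{\mathbb 1_{S_0^k}(j)}{\mathbb P(S_0^k)}-\frac{\mathbb 1_{S_1^k}(j)}{\mathbb P(S_1^k)}.$$
Demographic parity, equal opportunity and equalized odds have this form. Put $c^0_j=1$ on cells with label $0$ and $c^0_j=-1$ on the others. With $v_k=\sum_jc_j^k\rho_j$ and $v=(v_1,\dots,v_m)$, the disparities and the 0–1 risk are
$$\mathcal F_k(h)=\int hv_k,\qquad R(h)=\mathbb P(Y=1)+\int hv_0.$$

**Regularizers.** For a nonzero vector $c=(c_j)$, define
$$\mathcal S_\delta(c,h)=\sup_{X'}\mathbb E\big[c_{A,Y}\,(h(X')-h(X))\big]\ge0,$$
the supremum being over the shifts above. Write $\mathcal S^k=\mathcal S_\delta(c^k,h)$ and $\mathcal I^k=\mathcal S_\delta(-c^k,h)$. Then $h$ is $\varepsilon$-WDF if (1) holds for every $k\ge1$.

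We need only weak duality. If $\Lambda\ge0$ and $c_j(h(x')-h(x))-\Lambda\|x'-x\|^q\le\chi_j(x)$ for all $j,x,x'$, then
$$\mathcal S_\delta(c,h)\le\Lambda\delta^q+\sum_j\int\chi_j\rho_j.\tag{3}$$

**Definition 1 (Price of Certification).** Let $R^*(\varepsilon)$ be the least risk subject to $|\mathcal F_k|\le\varepsilon$ for all $k$. Fix $\lambda_0\in\{0,1\}$ and set
$$\Delta(h)=R(h)+\lambda_0\mathcal S^0-R^*(\varepsilon).$$
The *price* $\Pi_\ell$ is the infimum of $\Delta(h)$ over $\varepsilon$-WDF classifiers with at most $\ell+1$ values. For $\ell=\infty$ the values are unrestricted.

The choice $\lambda_0=0$ measures nominal accuracy. The choice $\lambda_0=1$ gives the population form of the robust learning problem in Eq. 6 of Ehyaei et al. (2025). Every result for $\ell=1$ also holds for deterministic classifiers, because our construction in that case is deterministic.

**Assumption.**

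(i) **Densities:** Each $\rho_j$ is positive on $\mathcal X$ and extends to a $C^1$ function on $\mathbb R^d$.

(ii) **Active Constraints:** There are $\bar\varepsilon\ge0$ and $\lambda\in(0,\infty)^m$ such that, for $g=-v_0-\lambda\cdot v$, the rule $h_*=\mathbb 1\{g>0\}$ satisfies $\mathcal F_k(h_*)=\bar\varepsilon$ for all $k$.

(iii) **Regular Boundary:** The set $\Gamma=\{x\in\mathcal X:g(x)=0\}$ is nonempty, and $\nabla g\neq0$ on it. The set $\Gamma\cap\partial\mathcal X$ is $\mathcal H^{d-1}$-null and nowhere dense in $\Gamma$. The functions $v_1,\dots,v_m$ are linearly independent on $\Gamma$.

Condition (ii) says that fairness has a cost at the nominal optimum. Signs can be arranged by swapping $S_0^k$ and $S_1^k$. Condition (iii) allows $\Gamma$ to meet $\partial\mathcal X$ transversally. We put
$$\sigma=\frac{\mathcal H^{d-1}|_\Gamma}{|\nabla g|},\qquad M=\int vv^\top d\sigma,$$
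where $|\cdot|$ is the Euclidean norm. By (iii), $M$ is positive definite.

The Assumption is in force unless stated otherwise. **All limits are along sequences with $\delta\to0$ and $0<\varepsilon\to\bar\varepsilon$.** The number $\ell$ may vary along the sequence, and we suppress the index.

**Proposition 1 (Risk Decomposition).** *For $\varepsilon$ near $\bar\varepsilon$ there is $\lambda^\varepsilon\to\lambda$ such that, with $g_\varepsilon=-v_0-\lambda^\varepsilon\cdot v$, the rule $h_\varepsilon=\mathbb 1\{g_\varepsilon>0\}$ has $\mathcal F_k(h_\varepsilon)=\varepsilon$ for all $k$. Let $\mathcal E(h)=\int|g_\varepsilon|\,|h-h_\varepsilon|$. Every classifier satisfies*
$$R(h)-R^*(\varepsilon)=\mathcal E(h)+\sum_{k=1}^m\lambda_k^\varepsilon\,(\varepsilon-\mathcal F_k(h)).\tag{4}$$
*Hence, with $\lambda_0^\varepsilon=\lambda_0$, every $\varepsilon$-WDF classifier satisfies*
$$\Delta(h)\ge\mathcal E(h)+\sum_{k=0}^m\lambda_k^\varepsilon\mathcal S^k.\tag{5}$$

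## 3 Certification with Finitely Many Levels

The relevant scale for classifiers with $\ell+1$ values is
$$s=(\delta^q/\ell)^{1/(q+1)},\qquad\text{with }s=0\text{ for }\ell=\infty.$$
Let $\mathbb P_0$ be the law of $X$ given $S_0^1$. We measure the spread of a classifier by $V(h)=\frac12\mathbb E|h(X_1)-h(X_2)|$, with $X_1,X_2\sim\mathbb P_0$ independent.

**Theorem 1 (Collapse).** *Assume only that $\mathbb P_0$ has a density and satisfies the Poincaré inequality $V(\phi)\le C_P\int\|\nabla\phi\|_*\,d\mathbb P_0$ for Lipschitz $\phi$. If $0<\delta\le1$, every $\varepsilon$-WDF classifier with at most $\ell+1$ values satisfies*
$$V(h)\le\frac{2(1+C_P)\,\varepsilon}{\max\{\delta,s\}}.$$

Assumption (i) implies such a Poincaré inequality. So when $\varepsilon/\max\{\delta,s\}\to0$, certified classifiers do asymptotically no better than a constant.

To locate the exact threshold, define
$$\mathrm{Per}_c=\sum_j|c_j|^{1+1/q}\int\rho_j\|\nabla g\|_*\,d\sigma,\qquad\tau_c=\big((q+1)\,\mathrm{Per}_c^{\,q}\big)^{1/(q+1)}.$$
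A subscript $k$ stands for $c=c^k$. Let $\tau_*=\max_{1\le k\le m}\tau_k$.

**Theorem 2 (Number of Levels).**

(a) *If $\varepsilon/\delta$ is bounded, or if $\limsup\varepsilon/s<\tau_*$, then $\liminf\Pi_\ell>0$.*

(b) *If $\varepsilon/\delta\to\infty$ and $\liminf\varepsilon/s>\tau_*$, then $\Pi_\ell\to0$.*

(c) *If $\liminf\varepsilon/s>\tau_*$ and $\ell=o(\delta^{-q/(2q+1)})$, then*
$$\Pi_\ell\sim s\sum_{k=0}^m\lambda_k\tau_k.$$

Thus, for $\varepsilon\gg\delta$, the critical number of steps is
$$\ell_*=(q+1)\max_{1\le k\le m}\mathrm{Per}_k^{\,q}\cdot\frac{\delta^q}{\varepsilon^{q+1}}.$$
Throughout the range $\delta\ll\varepsilon\ll\delta^{q/(q+1)}$, certified deterministic classifiers become constant, while randomized ones lose nothing in the limit.

## 4 Optimal Randomization

Let $U=2B-1$ with $B\sim\mathrm{Beta}(q,q)$. Its distribution function $\psi$ has density proportional to $(1-u^2)^{q-1}$ on $(-1,1)$, and $\mathbb EU^2=1/(2q+1)$. Put $\beta=\|\psi'\|_{L^p(\mathbb R)}$ and
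$$\omega_c=\|\nabla g\|_*\Big(\sum_j|c_j|^p\rho_j\Big)^{1/p}.$$
For $q=1$ the last factor is read as $\max_j|c_j|$. For a measurable *width* $b:\Gamma\to(0,\infty)$, define
$$D(b)=\frac1{4q+2}\int b^2\,d\sigma,\qquad T_c(b)=\beta\,\|\omega_c\,b^{-1/q}\|_{L^p(\sigma)}.$$
These are the rescaled accuracy loss and the rescaled regularizer of a noisy threshold of width $b$.

**Theorem 3 (Optimal Certified Classifier).** *Suppose $\varepsilon/\delta\to\infty$, and set*
$$t=\min\{\varepsilon,\delta^{2q/(2q+1)}\},\qquad w=(\delta/t)^q.$$
*Pass to a subsequence on which $t/w^2\to\alpha$ and $t/\varepsilon\to\theta$; then $\max\{\alpha,\theta\}=1$. The convex problem*
$$\Psi=\min\Big\{D(b)+\alpha\sum_{k=0}^m\lambda_kT_k(b):\ T_k(b)<\infty\text{ and }\theta\,T_k(b)\le1\text{ for }1\le k\le m\Big\}\tag{6}$$
*has a unique minimizer $b_*$, and $\Psi>0$. Moreover:*

(a) *$\Pi_\infty\sim\Psi w^2$. For every $\eta>0$ there are a smooth $b>0$ and vectors $z\to0$ such that the rule*
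$$\text{accept }x\iff g_\varepsilon(x)>w\big(b(x)\,U+z\cdot v(x)\big)\tag{7}$$
*is eventually $\varepsilon$-WDF with $\Delta\le(\Psi+\eta)w^2$.*

(b) *Every sequence of $\varepsilon$-WDF classifiers with $\Delta(h)\sim\Pi_\infty$ has the profile $\psi$. That is, for all $\varphi\in C_c(\mathcal X\times\mathbb R)$,*
$$\frac1w\int_{\mathcal X}h(x)\,\varphi\Big(x,\frac{g_\varepsilon(x)}w\Big)dx\longrightarrow\int_\Gamma\int_{\mathbb R}\psi\Big(\frac u{b_*(x)}\Big)\varphi(x,u)\,du\,d\sigma(x).$$

(c) *If $\ell\,t^{q+1}/\delta^q\to\infty$, then $\Pi_\ell\sim\Pi_\infty$.*

The profile depends only on $q$. The population, the norm and the fairness notion affect only the score $g_\varepsilon$ and the width. For $q=1$ the profile is a linear ramp, and for $q=2$ it is the cubic $(2+3u-u^3)/4$. At fixed tolerance, Theorems 2(c) and 3(c) show that additional levels stop helping at $\ell\asymp\delta^{-q/(2q+1)}$.

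When a single regularizer is present, problem (6) has a closed form. Define
$$K_k=\frac{\beta^{2q}}{4q+2}\Big(\int\omega_k^{2q/(2q-1)}\,d\sigma\Big)^{2q-1}.$$
The prefactor is $1/24$ for $q=1$ and $9/250$ for $q=2$.

**Corollary 1 (One Constraint).** *Let $m=1$, $\lambda_0=0$ and $\varepsilon/\delta\to\infty$. Then $b_*\propto\omega_1^{q/(2q-1)}$ and*
$$\Pi_\infty\sim\min_{0<r\le\varepsilon}\Big\{\lambda_1r+K_1(\delta/r)^{2q}\Big\}.$$

Here $r$ is the part of the tolerance reserved for distribution shift. It is optimal to reserve the whole tolerance when $\varepsilon\le(2qK_1/\lambda_1)^{1/(2q+1)}\delta^{2q/(2q+1)}$, and exactly that amount otherwise.

**Corollary 2 (Robust Bayes Risk).** *Let $m=0$, so that $g=-v_0$, and let $R^*$ be the Bayes risk. Then*
$$\inf_h\sup_{\mathbb Q\in\mathcal B_\delta(\mathbb P)}R_{\mathbb Q}(h)-R^*\sim\frac{2q+1}{2q}\,(2qK_0)^{1/(2q+1)}\,\delta^{2q/(2q+1)},$$
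*where $R_{\mathbb Q}$ is the risk under $\mathbb Q$. Over deterministic classifiers, the same difference is asymptotic to $\tau_0\,\delta^{q/(q+1)}$.*

## 5 Numerical Example

Let $X$ be uniform on $[-1,1]^2$, with the Euclidean norm and $q=2$. Given $X=x$, let $A$ and $Y$ be independent with
$$\mathbb P(A=0\mid x)=\tfrac12+\tfrac{x_1}4,\qquad\mathbb P(Y=1\mid x)=\tfrac12+\tfrac{x_1+x_2}5.$$
Consider demographic parity with $\lambda_0=0$. Then $v_0=-(x_1+x_2)/10$ and $v_1=x_1/4$. The Assumption holds with $\bar\varepsilon=0$, $\lambda_1=2/5$ and $g=x_2/10$. The fair Bayes risk is $2/5$, while constant rules have risk $1/2$. We find $\mathrm{Per}_1=\sqrt2$, $\tau_*=6^{1/3}$ and $K_1=18/625$, which gives the following prices.

| Tolerance | Deterministic | Randomized |
|---|---|---|
| $\varepsilon\ll\delta$ | $\to1/10$ | $\to1/10$ |
| $\delta\ll\varepsilon\ll\delta^{4/5}$ | $\to1/10$ | $\sim\frac{18}{625}(\delta/\varepsilon)^4$ |
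| $\delta^{4/5}\ll\varepsilon\ll\delta^{2/3}$ | $\to1/10$ | $\approx0.39\,\delta^{4/5}$ |
| $\delta^{2/3}\ll\varepsilon\ll1$ | $\approx0.73\,\delta^{2/3}$ | $\approx0.39\,\delta^{4/5}$ |

At $\delta=0.01$, the leading-order deterministic threshold is $\varepsilon\approx0.084$, and the tolerance $\varepsilon=0.05$ gives $\ell_*=4.8$. These numbers evaluate asymptotic formulas and are not finite-$\delta$ guarantees.

## 6 Discussion

A Wasserstein fairness audit limits both the disparity of a classifier and the abruptness of its decisions. At tolerances below the order $\delta^{q/(q+1)}$, no choice of model architecture helps a deterministic classifier. Adding noise to the threshold does help, and Theorem 3 identifies the best noise.

Our results concern the ball centred at the population, and we do not treat estimation of $g_\varepsilon$ or $b_*$ from data. The sharp constants require smooth positive densities and a regular boundary. We have not determined the exact price in the transition windows $\varepsilon\asymp\delta$, $\varepsilon/s\to\tau\in(0,\tau_*]$ and $\ell\asymp\delta^{-q/(2q+1)}$.

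## A Theoretical Supplement

Below, $\tilde g\to g$ means locally uniform convergence together with first derivatives. We write $\mu=\sigma\otimes du$ on $\Gamma\times\mathbb R$. The letter $C$ denotes constants that do not vary along the sequence.

### A.1 Integration Near the Boundary

**Lemma 1 (Thin Layers).** *Let $\tilde g\to g$ and $w\to0$. Let $\mu_w$ be the image of $w^{-1}dx|_{\mathcal X}$ under $x\mapsto(x,\tilde g(x)/w)$. Let $\varphi_w$ be uniformly bounded Borel functions that vanish for $|u|>C$. Suppose that, for $\mu$-a.e. $(x,u)$, we have $\varphi_w(x_w,u_w)\to\varphi(x,u)$ whenever $(x_w,u_w)\to(x,u)$. Then $\int\varphi_w\,d\mu_w\to\int\varphi\,d\mu$. In particular, $\{x\in\mathcal X:|\tilde g|\le Cw\}$ has volume $O(w)$.*

*Proof.* This strip shrinks to $\Gamma$. By a partition of unity, we may work in a box where some partial derivative, say $\partial_dg$, does not vanish and $\{g=0\}$ is a graph. Substitute $u=\tilde g(x)/w$ for $x_d$. For bounded $u$, the point $x$ converges uniformly to the graph point with the same first $d-1$ coordinates. The volume element $w^{-1}dx$ tends to $dx_1\cdots dx_{d-1}\,du/|\partial_dg|=d\sigma\,du$. The indicator of $\mathcal X$ converges almost everywhere, since $\sigma(\partial\mathcal X)=0$. Dominated convergence finishes the proof. ∎

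The next lemma uses $g_\varepsilon$ from Proposition 1, whose proof needs only Lemma 1.

**Lemma 2 (Calibrating a Random Threshold).** *Let $w\to0$ and let $b$ be smooth. Let $W\in[-1,1]$ be a centred random variable whose law may vary along the sequence. Define*
$$h_z(x)=\Pr\big[g_\varepsilon(x)>w\,(b(x)W+z\cdot v(x))\big].$$
*If $e\in\mathbb R^m$ satisfies $|M^{-1}e|\le w/2$, then eventually there is $z=M^{-1}e/w+o(1)$ such that*
$$\mathcal F(h_z)=\varepsilon\mathbf 1-e,\qquad\mathcal E(h_z)=\frac{w^2}2\Big(z^\top Mz+\mathbb EW^2\int b^2d\sigma+o(1)\Big).$$

*Proof.* Condition on $W=y$. By Lemma 1, uniformly in $|z|\le1$ and $|y|\le1$, the resulting deterministic rule has
$$\mathcal F=\varepsilon\mathbf 1-w\int(yb+z\cdot v)\,v\,d\sigma+o(w),\qquad\mathcal E=\frac{w^2}2\int(yb+z\cdot v)^2d\sigma+o(w^2).$$
Both $\mathcal F$ and $\mathcal E(h)=\int g_\varepsilon(h_\varepsilon-h)$ are affine in $h$. Averaging over $W$ gives the formula for $\mathcal E$, as well as $\mathcal F(h_z)=\varepsilon\mathbf 1-wMz+o(w)$.

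The decision boundaries involved are eventually regular, hence Lebesgue-null, so $\mathcal F(h_z)$ is continuous in $z$. The map
$$z\mapsto z+w^{-1}M^{-1}\big(\mathcal F(h_z)-\varepsilon\mathbf 1+e\big)=M^{-1}e/w+o(1)$$
eventually sends the unit ball into itself. Brouwer's theorem gives a fixed point, which is the required $z$. ∎

### A.2 Regularizers of Step Classifiers

**Lemma 3 (Stacking Attacks).** *If $h$ has at most $\ell+1<\infty$ values, then*
$$\mathcal S_\delta(c,h)\ge\int_0^1\mathcal S_{\delta\ell^{-1/q}}\big(c,\mathbb 1\{h>y\}\big)\,dy.$$

*Proof.* Write $h=\min h+\sum_{i\le\ell}\gamma_i\mathbb 1_{E_i}$, where $\gamma_i\ge0$ and the $E_i$ are superlevel sets of $h$. The right side equals $\sum_i\gamma_i\mathcal S_{\delta\ell^{-1/q}}(c,\mathbb 1_{E_i})$.

Take shifts $X_i'$ of radius $\delta\ell^{-1/q}$, conditionally independent given $(X,A,Y)$. Let $X'$ be one that maximizes $c_{A,Y}h(X_i')$. Since $\|X'-X\|^q\le\sum_i\|X_i'-X\|^q$, the shift $X'$ has radius at most $\delta$. Since the $E_i$ are superlevel sets, $c_{A,Y}\mathbb 1_{E_i}(X')\ge c_{A,Y}\mathbb 1_{E_i}(X_i')$ for every $i$. Multiply by $\gamma_i$, sum, and optimize each $X_i'$. ∎

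**Lemma 4 (Lower Bound for Sets).** *Let $s\to0$, and let Borel sets $E$ satisfy $\mathbb 1_E\to h_*$ in $L^1$. Then, with $\delta'=s^{(q+1)/q}$, we have $\liminf\mathcal S_{\delta'}(c,\mathbb 1_E)/s\ge\tau_c$.*

*Proof.* For each cell with $c_j\neq0$, let $E^j=E$ if $c_j>0$ and $E^j=\mathcal X\setminus E$ otherwise. Put
$$d_j=\operatorname{dist}(\cdot,E^j),\qquad\Sigma_j=\int\rho_j\|\nabla g\|_*\,d\sigma,\qquad m_j(r)=\frac1s\int_{\{d_j<rs\}\setminus E^j}\rho_j.$$

We first claim that $\liminf m_j(r)\ge r\Sigma_j$ for each $r>0$. We may work on a subsequence where $m_j(r)$ is bounded. Then $\phi=(1-d_j/(rs))_+$ converges in $L^1$ to $h_*$ or to $1-h_*$. For a $C^1$ field $\zeta$ compactly supported in the interior of $\mathcal X$ with $\|\zeta\|\le\rho_j$,
$$\frac{m_j(r)}r\ge\int\|\nabla\phi\|_*\rho_j\ge-\int\phi\operatorname{div}\zeta\longrightarrow\pm\int\zeta\cdot\nabla g\,d\sigma.$$
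Taking the supremum over $\zeta$ proves the claim.

Now fix $\gamma>0$ with $\gamma^{q+1}\mathrm{Per}_c<q+1$, and let $r_j=\gamma|c_j|^{1/q}$. Let $\nu_j$ be a part of $\rho_j\,dx$ outside $E^j$ that has mass $s\Sigma_jr_j$ and the smallest values of $d_j$. Then
$$\nu_j(d_j\ge rs)=s\,(\Sigma_jr_j-m_j(r))_+,$$
which eventually vanishes for $r\ge2r_j$. The claim and the reverse Fatou lemma give
$$\limsup\frac1{s^{q+1}}\sum_j\int d_j^q\,d\nu_j\le\sum_j\frac{\Sigma_jr_j^{q+1}}{q+1}=\frac{\gamma^{q+1}\mathrm{Per}_c}{q+1}<1.$$
Move $\nu_j$ into $E^j$ over distances at most $d_j+o(s)$. This can be done measurably using a countable dense subset of $E^j$. The shift is eventually admissible, and it gains $s\sum_j|c_j|\Sigma_jr_j=s\gamma\,\mathrm{Per}_c$. Let $\gamma$ increase to its bound. ∎

**Lemma 5 (Upper Bound for Staircases).** *Let $\tilde g\to g$ and $\ell s\to0$, where $s^{q+1}=\delta^q/\ell$. Put $y_i=C_0s\,(i-\frac{\ell+1}2)$ and $h=\frac1\ell\sum_{i=1}^\ell\mathbb 1\{\tilde g>y_i\}$. If the constant $C_0$ is large enough in terms of $c$ and $\mathbb P$, then $\limsup\mathcal S_\delta(c,h)/s\le\tau_c$.*

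*Proof.* Let $\gamma^{q+1}=(q+1)/\mathrm{Per}_c$. We apply (3) with $\Lambda=1/(\ell\gamma^qs^q)$, so that $\Lambda\delta^q=s\gamma^{-q}$. Let $G=1+\max_{\mathcal X}\|\nabla g\|_*$, which eventually bounds the Lipschitz constant of $\tilde g$ on $\mathcal X$.

A move that crosses $n\ge2$ thresholds gains at most $|c_j|n/\ell$. Its penalty is at least $((n-1)C_0/(\gamma G))^q/\ell$. So it is unprofitable once $(C_0/(\gamma G))^q\ge2\max_j|c_j|$.

A profitable move across the single threshold $y_i$ has length $O(s)$. For fixed $\eta>0$, its length is therefore eventually at least $|\tilde g(x)-y_i|/(\|\nabla g(x)\|_*+\eta)$. Hence we may take
$$\chi_j(x)=\frac1\ell\sum_i\varphi_j\Big(x,\frac{\tilde g(x)-y_i}s\Big),\qquad\varphi_j(x,u)=\mathbb 1\{c_ju\le0\}\Big(|c_j|-\frac{|u|^q}{\gamma^q(\|\nabla g(x)\|_*+\eta)^q}\Big)_+.$$
Since $\max_i|y_i|\to0$, Lemma 1 applies to $\tilde g-y_i$ uniformly in $i$. Integrating in $u$ and letting $\eta\to0$ gives
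$$\limsup\frac{\mathcal S_\delta(c,h)}s\le\gamma^{-q}+\frac q{q+1}\gamma\,\mathrm{Per}_c=\tau_c.\qquad∎$$

### A.3 Regularizers of Randomized Layers

In Lemmas 6 and 7, $w\to0$ is any sequence for which $t:=\delta w^{-1/q}=o(w)$. Note that $\delta^q=t^qw$.

**Lemma 6 (Upper Bound for Smooth Layers).** *Let $\tilde g\to g$, let $b>0$ be smooth, and put $h=\psi(\tilde g/(wb))$. Then $\limsup\mathcal S_\delta(c,h)/t\le T_c(b)$.*

*Proof.* Write $u=\tilde g(x)/w$ and $\Theta(x,u)=\psi'(u/b)\|\nabla g\|_*/b$. Then $w\|\nabla h\|_*=\Theta+o(1)$ uniformly, and $\nabla h=0$ for $|u|>\max_{\mathcal X}b$.

For $q=1$, use $\mathcal S_\delta(c,h)\le\delta\max_j|c_j|\operatorname{Lip}(h)$. The resulting maximum over $\Gamma$ equals $T_c(b)$, because $\sigma$ has full support in $\Gamma$.

For $q>1$, apply (3) with $\Lambda=\eta t/(q\delta^q)$, where $\eta>0$. A move of length $tr$ has penalty $(t/w)\,\eta r^q/q$ and gains at most $C(t/w)\,r$. So only bounded $r$ matter. Along such a move, $u$ changes by $O(t/w)\to0$. As $\psi'$ is uniformly continuous, the penalized gain is at most
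$$\frac tw\sup_{r\ge0}\Big\{(|c_j|\Theta+o(1))\,r-\frac{\eta r^q}q\Big\}=\frac tw\Big(\frac{\eta^{1-p}|c_j|^p\Theta^p}p+o(1)\Big).$$
It is nonpositive for $|u|>\max_{\mathcal X}b+1$. Lemma 1 now gives
$$\limsup\frac{\mathcal S_\delta(c,h)}t\le\frac\eta q+\frac{\eta^{1-p}\,T_c(b)^p}p.$$
Take $\eta=T_c(b)$. ∎

For measurable $H:\Gamma\times\mathbb R\to[0,1]$, define
$$\mathcal E_*(H)=\int|u|\,\big|H-\mathbb 1\{u>0\}\big|\,d\mu,\qquad N_c(H)=\|\omega_c\,\partial_uH\|_{L^p(\mu)}.$$
We set $N_c(H)=\infty$ unless $H(x,\cdot)$ has a locally absolutely continuous version for $\sigma$-a.e. $x$.

**Lemma 7 (Lower Bound for All Classifiers).** *Take any sequence of classifiers $h$, and define $\mu_w$ using $\tilde g=g_\varepsilon$. Along a subsequence, $h\,\mu_w\to H\mu$ vaguely for some $0\le H\le1$. Along it, for every $c$,*
$$\liminf\frac{\mathcal E(h)}{w^2}\ge\mathcal E_*(H),\qquad\liminf\frac{\mathcal S_\delta(c,h)}t\ge N_c(H).$$

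*Proof.* The limit $H$ exists because $0\le h\mu_w\le\mu_w\to\mu$. We have
$$\mathcal E(h)/w^2=\int\big(u_+(1-h)+u_-h\big)\,d\mu_w,$$
and a continuous cutoff in $u$ gives the first inequality.

For the second, take smooth vector fields $\zeta_j(x,u)$, compactly supported in $\operatorname{int}\mathcal X\times\mathbb R$, with $\sum_j\int\|\zeta_j\|^q\rho_j\,d\mu<1$. Shift cell $j$ by the map
$$\Xi_j(x)=x+t\,\zeta_j\big(x,g_\varepsilon(x)/w\big).$$
The perturbation has Lipschitz constant $O(t/w)\to0$ and is supported in the interior. So $\Xi_j$ is eventually a diffeomorphism of $\mathcal X$. The cost of the shift is $t^qw\sum_j\int\|\zeta_j\|^q\rho_j\,d\mu_w$, which is eventually at most $\delta^q$.

The shifted density satisfies $\rho_j'(\Xi_jx)=\rho_j(x)/\det D\Xi_j(x)$, where
$$\det D\Xi_j=1+\frac tw\big(\nabla g\cdot\partial_u\zeta_j+o(1)\big).$$
Replacing $x$ by $\Xi_jx$ changes $\rho_j$ by $O(t)=o(t/w)$ and changes $u$ by $o(1)$. Therefore, uniformly,
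$$\rho_j'-\rho_j=-\frac tw\big(\rho_j\,\nabla g\cdot\partial_u\zeta_j+o(1)\big),$$
and this difference vanishes outside a strip $|g_\varepsilon|\le Cw$. Integrating against $c_jh$ requires no regularity of $h$ and yields
$$\liminf\frac{\mathcal S_\delta(c,h)}t\ge-\sum_jc_j\int H\rho_j\,\nabla g\cdot\partial_u\zeta_j\,d\mu.$$

Suppose the supremum of the right side over the fields is finite. The test fields are dense in $L^q(\mu)$. By $L^q$–$L^p$ duality, each distribution $c_j\nabla g\,\partial_uH$ lies in $L^p(\mu)$. Some $c_j$ is nonzero and $\nabla g\ne0$, so $H(x,\cdot)$ is locally absolutely continuous for a.e. $x$. The supremum then equals
$$\Big(\sum_j\int|c_j|^p\|\nabla g\|_*^p|\partial_uH|^p\rho_j\,d\mu\Big)^{1/p}=N_c(H),$$
with the usual modification for $p=\infty$. ∎

**Lemma 8 (Optimal Profile).** *Let $\phi:\mathbb R\to[0,1]$ be locally absolutely continuous, with $\|\phi'\|_p=\beta b^{-1/q}$ for some $b>0$. Then*
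$$\int|u|\,\big|\phi-\mathbb 1\{u>0\}\big|\,du\ge\frac{b^2}{4q+2},$$
*with equality only for $\phi=\psi(\cdot/b)$.*

*Proof.* By scaling, take $b=1$. Restrict the integral to $[-1,1]$, integrate by parts and apply Hölder's inequality. The integral is at least
$$\frac12-\int_{-1}^1u\phi=\frac12-\frac12\int_{-1}^1(1-u^2)\phi'\ge\frac12-\frac\beta2\,\|(1-u^2)_+\|_q.$$
Every step is an equality for $\psi$, so the bound equals $\frac12\mathbb EU^2=1/(4q+2)$. Equality forces $\phi=\mathbb 1\{u>0\}$ off $[-1,1]$ and $\phi'=\psi'$ on it. ∎

## B Proof

**Proof of Proposition 1.** Let $\Phi(\xi)=\mathcal F(\mathbb 1\{-v_0-\xi\cdot v>0\})$. For distinct $\xi,\xi'\to\lambda$, apply Lemma 1 with $w=|\xi'-\xi|$, on subsequences where $(\xi'-\xi)/w$ converges. It gives
$$\Phi(\xi')-\Phi(\xi)=-M(\xi'-\xi)+o(|\xi'-\xi|).$$
A map that is strictly differentiable at a point, with invertible derivative, is a local homeomorphism there (Leach, 1961). This gives $\lambda^\varepsilon$, which is positive for $\varepsilon$ near $\bar\varepsilon$.

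Since $v_0=-g_\varepsilon-\lambda^\varepsilon\cdot v$, the difference $R(h)-R(h_\varepsilon)$ equals the right side of (4). That side is nonnegative for nominally $\varepsilon$-fair $h$, so $R(h_\varepsilon)=R^*(\varepsilon)$. Finally, (1) gives $\varepsilon-\mathcal F_k\ge\mathcal S^k$, which proves (5). ∎

**Proof of Theorem 1.** We begin with the standard passage from a Poincaré inequality to isoperimetry (Bobkov & Houdré, 1997). For a nonempty Borel set $E$ and $0<r\le1$, let $E^r=\{\operatorname{dist}(\cdot,E)<r\}$ and $\phi=(1-\operatorname{dist}(\cdot,E)/r)_+$. Then
$$V(\mathbb 1_E)-\mathbb P_0(E^r\setminus E)\le\mathbb P_0(E)\big(1-\mathbb P_0(E^r)\big)\le V(\phi)\le\frac{C_P}r\,\mathbb P_0(E^r\setminus E).$$
With $\kappa=1/(1+C_P)$, this gives $\mathbb P_0(E^r\setminus E)\ge\kappa rV(\mathbb 1_E)$. We also use the identity $V(h)=\int_0^1V(\mathbb 1\{h>y\})\,dy$.

First, move every member of $S_0^1$ by less than $\delta$, to a point where $h$ is nearly as large as possible. The choice can be made measurably from a countable set that is dense in each $\{h>y\}$ with $y$ rational. This gives
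$$\mathcal S^1\ge\int_0^1\mathbb P_0\big(\{h>y\}^\delta\setminus\{h>y\}\big)\,dy\ge\kappa\delta V(h).$$

Second, let $\ell<\infty$. Move $\mathbb P_0$-mass $\kappa sV(\mathbb 1_E)\le s$ from $E^s\setminus E$ into $E$. This costs at most $s^{q+1}=\delta^q/\ell$, so $\mathcal S_{\delta\ell^{-1/q}}(c^1,\mathbb 1_E)\ge\kappa sV(\mathbb 1_E)$. Lemma 3 gives $\mathcal S^1\ge\kappa sV(h)$.

By (2), $\mathcal S^1\le2\varepsilon$, and the theorem follows. ∎

**Proof of Theorem 2.**

*Lower bounds.* Suppose that certified classifiers have $\Delta(h)\to0$ along a subsequence. By (5), $\mathcal E(h)\to0$. Since $g\neq0$ almost everywhere, $h\to h_*$ in $L^1$. Hence $\mathbb 1\{h>y\}\to h_*$ in $L^1$ for every $y\in(0,1)$. For finite $\ell$, Lemmas 3 and 4 and Fatou's lemma give
$$\liminf\mathcal S^k/s\ge\tau_k,\qquad\liminf\mathcal I^k/s\ge\tau_k.$$
By (2), this is impossible if $\limsup\varepsilon/s<\tau_*$. By (5), it also proves the lower bound in (c).

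Suppose instead that $\varepsilon\le C\delta$. Choose $w\to0$ so slowly that $\mathcal E(h)=o(w^2)$ and $t=\delta w^{-1/q}=o(w)$. Lemma 7 gives $H=\mathbb 1\{u>0\}$, so $N_1(H)=\infty$. But $\mathcal S^1/t\le2\varepsilon/t\le2Cw^{1/q}\to0$, a contradiction. This completes (a).

*Upper bounds.* Suppose that $\liminf\varepsilon/s>\tau_*$ and $\ell\delta\to0$. Then $\ell s=(\ell\delta)^{q/(q+1)}\to0$. Fix a small $\eta>0$ and a large $C_0$. Apply Lemma 2 with
$$w=C_0\ell s,\qquad b=1,\qquad e_k=(\tau_k+\eta)s,$$
and with $W$ uniform on $\{(i-\frac{\ell+1}2)/\ell:1\le i\le\ell\}$. The condition on $e$ holds because $C_0$ is large.

The resulting classifier is the staircase of Lemma 5 with $\tilde g=g_\varepsilon-wz\cdot v$. So eventually $\mathcal S^k\le e_k$ and $\mathcal I^k\le e_k$. As $\mathcal F_k=\varepsilon-e_k$ and $e_k\le\varepsilon$, condition (1) holds. By (4) and Lemma 5,
$$\Delta(h)\le O(\ell^2s^2)+s\Big(\sum_{k=0}^m\lambda_k\tau_k+O(\eta)+o(1)\Big).\tag{8}$$
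In case (c) we have $\ell\delta\to0$ and $\ell^2s=(\ell^{2q+1}\delta^q)^{1/(q+1)}\to0$. Letting $\eta\to0$ proves (c).

In case (b), replace $\ell$ by
$$\ell'=\min\big\{\ell,\ \lceil(2\tau_*)^{q+1}\delta^q/\varepsilon^{q+1}\rceil\big\}.$$
The corresponding scale $s'$ still satisfies $\liminf\varepsilon/s'>\tau_*$. Also $\ell'\delta\le\delta+C(\delta/\varepsilon)^{q+1}\to0$. So the right side of (8) tends to zero. ∎

**Proof of Theorem 3.** We have $w\to0$ and $t=\delta w^{-1/q}\le w^2$, so Lemmas 6 and 7 apply. At each index, $t=w^2$ or $t=\varepsilon$, which gives $\max\{\alpha,\theta\}=1$.

*The limit problem.* The weights $\omega_k$ are bounded above and away from zero on $\Gamma$, so the functionals $T_k$ are comparable. They are convex and, by Fatou's lemma, lower semicontinuous on the nonnegative cone of $L^2(\sigma)$. Large constant widths are feasible. A minimizing sequence is bounded in $L^2$. It also has bounded $T_1$, since $\max\{\alpha,\theta\}=1$ and $\lambda_1>0$. A weak limit is therefore a minimizer $b_*$, and it is positive almost everywhere because $T_1(b_*)<\infty$. Hence $\Psi>0$. Strict convexity of $D$ gives uniqueness.

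*Smooth widths.* There are smooth $b>0$ with $T_k(b)<T_k(b_*)$ for all $k\geq 0$ and with $D(b)$ arbitrarily close to $D(b_*)$.

- For $q>1$, truncate $b_*$ above and below, and approximate it almost everywhere by smooth functions with the same bounds. Both $D$ and $T_k$ converge by dominated convergence.
- For $q=1$, replacing $b_*$ by $\|\nabla g\|_*\cdot\operatorname{ess\,inf}(b_*/\|\nabla g\|_*)$ preserves every $T_k$ and does not increase $D$. So $b_*$ has this form, is continuous, and can be approximated uniformly.

In both cases, multiplying the approximation by a constant slightly above one makes the inequalities strict.

*Upper bound.* Fix such a $b$, and choose $T_k'$ with $T_k(b)<T_k'<T_k(b_*)$. Apply Lemma 2 with $W=U$ and $e_k=tT_k'$. Since $e=o(w)$, we obtain $z\to0$. The classifier is (7), that is, $h=\psi(\tilde g/(wb))$ with $\tilde g=g_\varepsilon-wz\cdot v$. It satisfies
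$$\mathcal F_k=\varepsilon-tT_k',\qquad\mathcal E(h)=w^2(D(b)+o(1)).$$
By Lemma 6, both $\mathcal S^k$ and $\mathcal I^k$ are at most $t(T_k(b)+o(1))$. Since $\theta T_k'<1$, eventually $tT_k'\le\varepsilon$. Hence both inequalities in (1) hold with slack at least $t(T_k'-T_k(b)-o(1))$. By (4),
$$\limsup\frac{\Delta(h)}{w^2}\le D(b)+\alpha\sum_{k=0}^m\lambda_kT_k(b_*).$$
The right side is arbitrarily close to $\Psi$.

*Lower bound.* Take certified classifiers with $\Delta(h)=O(w^2)$. Pass to a subsequence on which $\Delta(h)/w^2$ converges and Lemma 7 provides a limit $H$.

The ratio $\mathcal S^1/t$ is bounded, by (2) if $\theta=1$ and by (5) if $\alpha=1$. So $N_1(H)$ is finite, and by comparability so is every $N_k(H)$. Since $N_c=N_{-c}$, inequality (2) gives $\theta N_k(H)\le1$ for $k\ge1$. Inequality (5) gives
$$\lim\frac{\Delta(h)}{w^2}\ge\mathcal E_*(H)+\alpha\sum_{k=0}^m\lambda_kN_k(H).$$
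In particular $\mathcal E_*(H)<\infty$, so almost no fibre $H(x,\cdot)$ is constant. We may thus define $b(x)\in(0,\infty)$ by
$$\|\partial_uH(x,\cdot)\|_p=\beta\,b(x)^{-1/q}.$$
Then $N_k(H)=T_k(b)$ for every $k$, and Lemma 8 gives $\mathcal E_*(H)\ge D(b)$. The width $b$ is feasible in (6), so the limit is at least $\Psi$. This proves (a).

*Uniqueness of the profile.* If $\Delta(h)/w^2\to\Psi$, all these inequalities are equalities. Then $b=b_*$, and the equality case of Lemma 8 gives $H(x,u)=\psi(u/b_*(x))$. Every subsequential limit is the same, which proves (b).

*Rounding.* Round the classifier from the upper bound to the nearest multiple of $1/\ell$. This changes it by at most $1/\ell$, and only on a strip $\{|g_\varepsilon|\le Cw\}$. By Lemma 1 and Markov's inequality for the displacement, every $\mathbb Q\in\mathcal B_\delta(\mathbb P)$ gives this strip mass at most
$$O(w)+(\delta/w)^q=O(w)+w(t/w)^q=O(w).$$
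So all risks and disparities change by $O(w/\ell)$, uniformly over the ball. Since $w/t=\delta^q/t^{q+1}$, the hypothesis of (c) makes this change $o(t)$. The slack in (1) absorbs it, and $\Delta$ changes by $o(w^2)$. As $\Pi_\ell\ge\Pi_\infty$, this proves (c). ∎

**Proof of Corollary 1.** Hölder's inequality gives
$$\Big(\int\omega_1^{2q/(2q-1)}d\sigma\Big)^{2q-1}\le\|\omega_1b^{-1/q}\|_{L^p(\sigma)}^{2q}\int b^2\,d\sigma,$$
with equality exactly when $b\propto\omega_1^{q/(2q-1)}$. Thus $D(b)\ge K_1T_1(b)^{-2q}$, and scaling $b$ attains equality at every value of $T_1$. Hence
$$\Psi=\min_{T>0,\ \theta T\le1}\{\alpha\lambda_1T+K_1T^{-2q}\}.$$
This expression is continuous in $(\alpha,\theta)$ on the set $\max\{\alpha,\theta\}=1$. The substitution $r=tT$ shows that the minimum in the corollary is $w^2(\Psi+o(1))$ along every subsequence considered in Theorem 3. Every subsequence contains such a subsequence, so the equivalence holds along the full sequence. ∎

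**Proof of Corollary 2.** Take $\lambda_0=1$. With no constraints, (4) reads $R(h)-R^*=\mathcal E(h)$, and the vectors $z$ and $e$ are absent. The proof of Theorem 3 applies with $t=\delta^{2q/(2q+1)}$, $\alpha=1$, $\theta=0$, and with index $0$ in place of index $1$. As in Corollary 1,
$$\Psi=\min_{T>0}\{T+K_0T^{-2q}\}=\frac{2q+1}{2q}(2qK_0)^{1/(2q+1)}.$$
The deterministic statement follows from the proof of Theorem 2(c) with $\ell=1$. ∎
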